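\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dprod}[2]{\langle#1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\begin{document}
\title{Sampling by Random Geodesics in Nonnegative Sectional Curvature and in Convex Billiards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limiting proportion of time that a complete random geodesic spends in a measurable set. The ambient space is a closed manifold of nonnegative sectional curvature, or a convex body with reflection at the boundary. The probability that this proportion is positive is at least a universal constant times its value for a concentric ball, of the same relative volume, inside a Euclidean ball. The constant is one in dimension two, and in every dimension for sets of relative volume at least $3/4$. For sets of half the volume we determine the optimal dimension free bound to within $0.001$. We also prove a dimension free tail bound for the time spent in a small set. The results on small sets fail under positive Ricci curvature, already in dimension $19$. The main tool is a localized form of Serre's determinant inequality.
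\end{abstract}

\section{Introduction}

How well can a set hide from a random geodesic? Grupel \cite{grupel} showed that the answer depends strongly on the ambient space. A random great circle samples any set of half the measure of the sphere, with an error and a probability that do not depend on the dimension. In contrast, every high dimensional convex body has a subset of half its volume such that a random chord, with probability close to one, misses either the subset or its complement. He asked which spaces behave like the sphere, whether positive Ricci curvature is a sufficient condition, and which curves could replace the chords of a convex body.

We consider these questions for sets of every size, and look for the worst space and the worst set. Unless stated otherwise, $M$ has dimension $n\geq2$ and is one of the following:
\begin{itemize}
\item a closed connected Riemannian manifold of nonnegative sectional curvature;
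\item a convex body in $\bR^n$, in which case \emph{geodesic} means billiard trajectory.
\end{itemize}
Let $\mu$ be the normalized volume on $M$. A random geodesic $\gamma$ starts at a uniform point in a uniform unit direction. The geodesic flow preserves this distribution. In a convex body the flow is defined for all times almost surely, by the almost everywhere differentiability of the boundary and Poincar\'e recurrence. For a measurable $A\subseteq M$ we study
\[X_A=\lim_{T\to\infty}\frac1T\int_0^T1_A(\gamma(t))\,dt .\]
By Birkhoff's theorem the limit exists almost surely and $\bE X_A=\mu(A)$. On the round sphere, $X_A$ is the normalized length of the intersection of $A$ with a random great circle.

Our first result excludes the zero-one law, with a nearly optimal constant.

\begin{theorem}\label{thm:half}
If $\mu(A)=1/2$, then $\bP(X_A=0)\leq0.292$, and hence $\bP(0<X_A<1)\geq0.416$. As a bound for all $M$ and all $n$, the number $0.292$ cannot be replaced by $0.291$.
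\end{theorem}

The example behind this number is the whispering gallery. Let $M$ be the Euclidean unit ball and let $A$ be the concentric ball of measure $a$. All the chords of a trajectory are at the same distance from the center, and the square of this distance has the distribution $\mathrm{Beta}(\frac{n-1}{2},\frac32)$. Therefore $\bP(X_A>0)$ equals
\[H_n(a)=2\tau_n\int_0^a\sqrt{s^{-2/n}-1}\,ds,\qquad \tau_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)} .\]
As $n\to\infty$ this tends to $H_\infty(a)=\frac{2}{\sqrt\pi}\int_0^a\sqrt{\log(1/s)}\,ds$, and $1-H_\infty(1/2)=0.2912\ldots$. The main theorem compares every pair $(M,A)$ with this example. The letters $c,C$ denote positive universal constants.

\begin{theorem}\label{thm:main}
Let $A\subseteq M$ have measure $a>0$.
\begin{enumerate}
\item[(i)] In every dimension and for every $a$, we have $\bP(X_A>0)\geq c\,H_n(a)$.
\item[(ii)] If $n=2$, or if $a\geq3/4$, then $\bP(X_A>0)\geq H_n(a)$.
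\item[(iii)] If $a\geq0.55$, then $\bP(X_A>0)\geq H_\infty(a)$.
\end{enumerate}
\end{theorem}

Part (ii) is an equality for the ball, and part (iii) is the best bound independent of the dimension. Nothing is assumed about the dynamics, the diameter, or the position of the convex body.

On the sphere, the analysis of the Radon transform in \cite{grupel} gives $\operatorname{Var}X_A\leq a(1-a)/2$, a gain of a factor two over a single random point. For small sets the gain is in fact unbounded, in all of our spaces.

\begin{theorem}\label{thm:tail}
Let $A\subseteq M$ have measure $0<a\leq1/2$. Then for every $0<t\leq1$,
\[\bP(X_A\geq t)\leq\left(\frac{ea}{t}\right)^{1+ct^2},\qquad\text{and}\qquad \bE X_A^2\leq\frac{Ca}{\sqrt{\log(1/a)}} .\]
\end{theorem}

The second bound has the correct order for the ball when $a\geq e^{-n}$, see Remark \ref{rmk:sharp}. Sectional curvature cannot be replaced here by Ricci curvature, the condition proposed in \cite{grupel} for sets of half the measure.

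\begin{theorem}\label{thm:ricci}
There are metrics of positive Ricci curvature on $S^{17}\times S^2$, and sets $A$ of arbitrarily small positive measure $a$, such that a complete random geodesic meets $A$ with probability at most $Ca$. In particular $\bE X_A^2\geq a/C$.
\end{theorem}

Under a lower Ricci bound, Eberle and L\"orler \cite{EL} proved dimension free $L^2$ relaxation estimates for geodesic and billiard flows with refreshed velocities. Entropic estimates for the Langevin dynamics appear in \cite{LL}. Theorem \ref{thm:ricci} shows that a Ricci bound alone cannot give our results on small sets. Random great circles were also studied by De and Servedio \cite{DS}. The sharp hitting inequalities for arbitrary sets that we know of concern spaces of constant curvature: see \cite{KPP} for random flats in $\bR^n$, and the recent proof of the double cap conjecture \cite{IGPBF} for random great hyperspheres.

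Our spaces have no symmetry, and so no singular value decomposition is available. Instead we use the fact that the velocity covariance of an invariant family of geodesics is a divergence free positive tensor. Serre \cite{serre} proved a determinant inequality for such tensors in flat space by optimal transport. In Section \ref{sec:det} we prove a version of it which is localized to a range of values of the tensor. Section \ref{sec:small} applies it to small sets. In Section \ref{sec:band} we solve an extremal problem on the sphere of directions, which leads to the exact bounds in Section \ref{sec:large}. Section \ref{sec:ricci} contains the example.

We do not obtain the exact bound for all $a$ when $n\geq3$, and we give no estimate for the length of the geodesic that is needed.

\begin{question}
Does $\bP(X_A>0)\geq H_n(\mu(A))$ hold for every measurable $A\subseteq M$ when $n\geq3$?
\end{question}

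\section{A Localized Determinant Inequality}\label{sec:det}

In this section we attach a tensor to each invariant function, and derive the inequality on which the positive results rest. Write $\eps=1/(n-1)$, and let $\sigma$ be the uniform probability measure on the unit sphere of a tangent space.

\begin{defi}
Let $w$ be a measurable function on the unit tangent bundle, with values in $[0,1]$, which is invariant under the geodesic flow. We set $h=\bE w$ and
\[\rho(x)=\int w(x,v)\,d\sigma(v),\qquad \Sigma(x)=n\int w(x,v)\,v\otimes v\,d\sigma(v),\qquad \delta=(\det\Sigma)^{\eps}.\]
\end{defi}

Thus $\tr\Sigma=n\rho$, $\delta\leq\rho^{1+\eps}$ and $\int\rho\,d\mu=h$. The matrix $\Sigma$ is positive definite wherever $\rho>0$.

A \emph{potential} is a function $\phi(x)=\sup_{y\in M}\{\psi(y)-d^2(x,y)/2\}$ with $\psi$ continuous. Potentials are Lipschitz and semiconvex, so they have a Hessian $\nabla^2\phi$ almost everywhere, in the sense of Alexandrov. The assumption on $M$ enters through two known facts.

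\begin{enumerate}
\item[(F1)] For every geodesic $\gamma$ and every $y\in M$, the function $d^2(\gamma(t),y)-t^2$ is concave. On a manifold this is the Hessian comparison theorem. In a convex body the function is piecewise affine, and its derivative jumps down at a reflection, since $\dprod{x-y}{\nu}\geq0$ for an outer normal $\nu$ at $x$. Consequently $\phi(\gamma(t))+t^2/2$ is convex, and $I+\nabla^2\phi\geq0$, for every potential $\phi$.
\item[(F2)] Suppose that a coupling of $f\mu$ and $g\mu$ is concentrated on pairs $(x,y)$ for which $\phi+d^2(\cdot,y)/2$ is minimal at $x$. Then it is induced by $T=\exp\nabla\phi$, and $f\leq(g\circ T)\det(I+\nabla^2\phi)$ almost everywhere on $\{f>0\}$. In $\bR^n$ this is an equality \cite{mccann}. On a manifold, the Jacobian equation of \cite{CMS} reads $f=(g\circ T)\det(d\exp)\det(H+\nabla^2\phi)$, where $H$ is the Hessian of $d^2(\cdot,T(x))/2$ and $H+\nabla^2\phi\geq0$. Nonnegative curvature gives $\det(d\exp)\leq1$ and $H\leq I$.
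\end{enumerate}

\begin{prop}\label{prop:virial}
Every potential satisfies $\int\tr(\Sigma\,\nabla^2\phi)\,d\mu\leq0$.
\end{prop}

\begin{proof}
Since the flow preserves measure, for almost every geodesic $\phi$ is differentiable at $\gamma(0)$ and $\gamma(1)$, and twice differentiable at $\gamma(t)$ for almost every $t$. By (F1) the singular part of the second derivative of $\phi\circ\gamma$ is nonnegative. Hence
\[\int_0^1\nabla^2\phi(\dot\gamma,\dot\gamma)\,dt\leq\dprod{\nabla\phi}{\dot\gamma(1)}-\dprod{\nabla\phi}{\dot\gamma(0)}.\]
Multiply by $w$ and take expectations. By invariance, the right side gives zero and the left side gives $\frac1n\int\tr(\Sigma\nabla^2\phi)\,d\mu$.
\end{proof}

We localize this inequality by transporting between measures of different total mass. The use of an auxiliary point for this purpose follows Caffarelli and McCann \cite{CM}.

\begin{prop}\label{prop:free}
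Let $J\geq0$ be a bounded measurable function. There are a potential $\phi$ and a set $E\subseteq M$ such that, up to null sets,
\[\det(I+\nabla^2\phi)\geq J\ \text{ on }E,\qquad \nabla^2\phi=0\ \text{ off }E,\qquad \mu(E)\leq\int_EJ\,d\mu .\]
If $\int J\,d\mu=1$ then $E=M$. If $\int J\,d\mu<1$ then $J\leq1$ off $E$. If $\int J\,d\mu>1$ then $J\geq1$ off $E$.
\end{prop}

\begin{proof}
If $\int J\,d\mu=1$, apply (F2) to the optimal transport from $J\mu$ to $\mu$ for the cost $d^2/2$.

Otherwise, balance the masses by adding an atom at an isolated point $*$ to the smaller of the two measures. Let transport to or from $*$ be free. Take an optimal coupling and a continuous Kantorovich pair $(\phi,\psi)$. Thus $\psi(y)-\phi(x)$ is at most the cost, with equality on the support of the coupling. We take $\phi$ minimal given $\psi$, and normalize the value at $*$ to be zero. Let $f\mu\leq J\mu$ and $g\mu\leq\mu$ be the marginals of the part of the coupling in $M\times M$, and let $E=\{x\in M;\ \phi(x)\neq0\}$.

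If $*$ is a source, then $f=J$, $\phi$ is a potential and $\psi\leq\phi\leq0$. The point $*$ supplies only points where $\psi=0$, so $g=1$ on $E$. If $*$ is a target, then $g=1$, and $\phi$ is the maximum of zero and a potential, which is again a potential. Only points where $\phi=0$ send mass to $*$, so $f=J$ on $E$.

In both cases (F2) gives the determinant bound on $E$. Almost everywhere on $\{\phi=0\}$ we have $\nabla\phi=0$ and $\nabla^2\phi=0$, so $T$ is the identity there. All the mass arriving in $E$ therefore comes from $E$, which gives $\mu(E)\leq\int_EJ\,d\mu$. It also follows that $f\leq g$ off $E$, and in the first case this says that $J\leq1$. In the second case, let $(x,y)$ be in the support, with $y\in M\setminus E$. Then $0=\phi(y)\geq\psi(y)=\phi(x)+d^2(x,y)/2$, so $x=y$. Hence $1=g\leq f\leq J$ off $E$.
\end{proof}

For $q>0$ define a function $Y_q$ on $M$ and a function $y_q$ on $[0,\infty)$ by
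\[Y_q=(n-1)\,\delta q^{-\eps}+q-n\rho,\qquad y_q(\lambda)=(n-1)\lambda^{1+\eps}q^{-\eps}+q-n\lambda .\]
At a point where $\rho>0$, the function $q\mapsto Y_q$ is convex, tends to infinity at both ends, and is nonpositive at $q=\rho$. Let $\lambda_-\leq\rho\leq\lambda_+$ be its zeros. These are the solutions of
\begin{equation}\label{eq:roots}
(n-1)\delta=\lambda^{\eps}(n\rho-\lambda).
\end{equation}
In other words, $\Sigma$ has the trace and the determinant of a matrix with one eigenvalue $\lambda_\pm$ and $n-1$ equal eigenvalues. Where $\rho=0$ we put $\lambda_\pm=0$.

\begin{prop}\label{prop:local}
For every $q>0$ we have $\int Y_q\,d\mu\leq y_q(h)$, and moreover
\[\int_{\{\lambda_+>q\}}Y_q\,d\mu\leq y_q(h)1_{\{h>q\}},\qquad \int_{\{\lambda_-<q\}}Y_q\,d\mu\leq y_q(h)1_{\{h<q\}} .\]
\end{prop}

\begin{proof}
We may assume $h>0$. Apply Proposition \ref{prop:free} to $J=\delta q^{-1-\eps}$. On $E$, the arithmetic-geometric mean inequality gives
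\[\tr\big(\Sigma(I+\nabla^2\phi)\big)\geq n(J\det\Sigma)^{1/n}=nqJ .\]
By Proposition \ref{prop:virial}, $q\int_EJ\,d\mu\leq\int_E\rho\,d\mu$. For the value of $q$ with $\int J\,d\mu=1$ this says that $q\leq h$. We obtain Serre's inequality $\int\delta\,d\mu\leq h^{1+\eps}$, which is the first assertion. For general $q$, since $Y_q=(n-1)qJ+q-n\rho$ and $\mu(E)\leq\int_EJ\,d\mu$, we get
\begin{equation}\label{eq:E}
\int_EY_q\,d\mu\leq0 .
\end{equation}
Note also that $\partial_qY_q=1-J$, and that $Y_q\geq0$ unless $\lambda_-<q<\lambda_+$.

Consider the inequality for $\lambda_+$. For $q\leq h$ it follows from the first assertion, since $Y_q\geq0$ on $\{\lambda_+\leq q\}$ and $y_h(h)=0$. For $q>h$ we have $\int J\,d\mu<1$. Off $E$ we then have $\partial_qY_q\geq0$, so $q\geq\lambda_-$, and therefore $Y_q\leq0$ if $q<\lambda_+$. Thus $Y_q1_{\{\lambda_+>q\}}\leq Y_q1_E$, and \eqref{eq:E} applies.

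The inequality for $\lambda_-$ follows from the first assertion when $q\geq h$. If $q<h$ and $\int J\,d\mu\leq1$, its left side is at most $\int Y_q\,d\mu\leq n(q-h)<0$. If $\int J\,d\mu>1$, then off $E$ we have $\partial_qY_q\leq0$, so $q\leq\lambda_+$. Thus $Y_q1_{\{\lambda_-<q\}}\leq Y_q1_E$, and \eqref{eq:E} applies again.
\end{proof}

Averaging over $q$ gives the form that we use. The integrand below has the same shape as an Az\'ema--Yor martingale \cite{AY}. In the flat two dimensional case, the truncated integrands above are closely related to the quasiconvex functions of \v{S}ver\'ak \cite{sverak}.

\begin{cor}\label{cor:jensen}
Let $R\geq1$ and let $Z$ be continuous on $[0,R]$, with $Z'$ locally Lipschitz on $(0,R]$. Assume that $k(\lambda)=\lambda^{1-\eps}Z''(\lambda)$ is nonnegative and monotone. Put $\lambda=\lambda_+$ if $k$ is nondecreasing and $\lambda=\lambda_-$ if $k$ is nonincreasing, and assume that $\lambda\leq R$. Then
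\[\int U\,d\mu\leq Z(h),\qquad\text{where}\quad U=Z(\lambda)+Z'(\lambda)(\rho-\lambda),\]
with $U=Z(0)$ at points where $\rho=0$.
\end{cor}

\begin{proof}
The assertion is linear in $Z$, and is an equality for affine $Z$. By \eqref{eq:roots}, the choice $Z=y_q$ gives $U=Y_q$. So Proposition \ref{prop:local} is the assertion for $y_q$ and for its truncations $y_q1_{(q,\infty)}$ and $y_q1_{[0,q)}$.

We have $y_q(q)=y_q'(q)=0$ and $y_q''(\lambda)=(1+\eps)q^{-\eps}\lambda^{\eps-1}$. Hence $Z$ is the sum of an affine function, a nonnegative multiple of $y_1$, and the integral of the appropriate truncation against the positive measure $d\pi=q^\eps|dk(q)|/(1+\eps)$.

It remains to justify the exchange of integrals. If $k$ is nondecreasing, then $|dk|$ is finite and $q^\eps Y_q$ is bounded. If $k$ is nonincreasing, then $Y_q1_{\{\lambda_-<q\}}\leq q=y_q(0)$ by \eqref{eq:roots}, and $\int q\,d\pi<\infty$ because $Z(0)$ is finite.
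\end{proof}

\section{Small Sets}\label{sec:small}

Here we prove Theorem \ref{thm:main}(i) and Theorem \ref{thm:tail}. We show that a small invariant family has little of its mass above points where it occupies many directions.

\begin{prop}\label{prop:mass}
If $h>0$ and $S\geq1$, then
\[\int_{\{\rho\geq e^{-S}\}}\rho\,d\mu\leq C\sqrt S\,e^{5\eps S}\,\frac{h^{1+\eps}}{\sqrt{\min\{n,\log(e/h)\}}} .\]
\end{prop}

\begin{proof}
Fix a point with $\rho>0$ and let $B=\rho\Sigma^{-1}$. The mean of $\dprod{Bv}{v}$ under the probability measure $w\,d\sigma/\rho$ is one. By Jensen's inequality and $w\leq1$,
\[1\leq\frac1\rho\int\dprod{Bv}{v}^{-n/2}d\sigma=\frac{1}{\rho\sqrt{\det B}} .\]
That is, $\det\Sigma\geq\rho^{n+2}$. Write $\lambda_+=(1+s)\rho$. By \eqref{eq:roots} we have $0\leq s<n-1$ and
\begin{equation}\label{eq:s}
(1+s)(1-\eps s)^{n-1}\geq\rho^2 .
\end{equation}
In particular $\lambda_+^2\leq(1+s)^3e^{-s}<4$. Hence $s\leq s_*(\ell)$, where $\ell=\log(2/\lambda_+)>0$ and $s_*(\ell)$ is the largest solution of $s-3\log(1+s)=2\ell$.

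On $[0,\infty)$ the function $s_*$ is concave, is comparable to $1+\ell$, and satisfies $s_*'\geq2$. A change of variables gives $\int_0^\ell du/s_*(u)=\frac12\log(1+\ell)+O(1)$. Define
\[\beta=\max\{\eps,1/s_*\},\qquad \zeta(u)=\exp\Big(-\int_0^u\beta\Big).\]
Then $\beta$ is convex and nonincreasing, and $\zeta(u)$ is comparable to $e^{-\eps u}/\sqrt{\min\{n,1+u\}}$, with universal constants.

Let $Z(\lambda)=\lambda\,\zeta(S+\log(2/\lambda))$ on $[0,2]$. With $\zeta,\beta,\beta'$ evaluated at $S+\log(2/\lambda)$,
\[Z'=\zeta(1+\beta),\qquad \lambda^{1-\eps}Z''=\lambda^{-\eps}\zeta\cdot(\beta+\beta^2-\beta').\]
The factor $\lambda^{-\eps}\zeta$ is nondecreasing in $\lambda$ because $\beta\geq\eps$, and the second factor is positive and nondecreasing as well. So Corollary \ref{cor:jensen} applies with $\lambda_+$, and
\[U=\rho\,\zeta(S+\ell)\,\min\Big\{1-\eps s,\ 1-\frac{s}{s_*(S+\ell)}\Big\}\geq0 .\]
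Suppose that $\rho\geq e^{-S}$. Then $\ell\leq2S$, so $\zeta(S+\ell)\geq ce^{-3\eps S}/\sqrt S$. By \eqref{eq:s}, $1-\eps s\geq(\rho^2/n)^\eps\geq ce^{-2\eps S}$. The second term in the minimum is at least $2S/s_*(3S)\geq c$. Therefore $U\geq c\rho\,e^{-5\eps S}/\sqrt S$ at such points. Since $Z(h)\leq h\,\zeta(\log(1/h))$, the proposition follows.
\end{proof}

By the ergodic theorem, every invariant $w$ satisfies
\begin{equation}\label{eq:dual}
\bE(wX_A)=\int_A\rho\,d\mu .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $L=\min\{n,\log(e/a)\}$. From $\tau_n\leq\sqrt n$ and the inequality $n(s^{-2/n}-1)\leq s^{-2/n}\min\{n,2\log(1/s)\}$ we get
\begin{equation}\label{eq:H}
H_n(a)\leq Ca^{1-1/n}\sqrt L .
\end{equation}
The right side is at most $C\sqrt a$, so we may assume that $h=\bP(X_A>0)\leq\sqrt a$. Take $w=1_{\{X_A>0\}}$. By \eqref{eq:dual}, $\rho=1$ almost everywhere on $A$. Proposition \ref{prop:mass} with $S=1$ gives $a\leq Ch^{n/(n-1)}/\sqrt L$. Since $L^{1/n}\leq C$, we conclude that $h\geq ca^{1-1/n}\sqrt L$.
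\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
Take $w=1_{\{X_A\geq t\}}$, assume that $h>0$, and put $D=\log(1/h)$. For $1\leq S\leq D/10$, equation \eqref{eq:dual} and Proposition \ref{prop:mass} give
\[th\leq ae^{-S}+Ch\sqrt S\,\frac{e^{-\eps D/2}}{\sqrt{\min\{n,D\}}}\leq ae^{-S}+C'h\sqrt{S/D}.\]
Let $S=ct^2D$, where $c\leq1/10$ and $C'\sqrt c\leq1/2$. If $S\geq1$ we obtain $th\leq2ae^{-S}$. If $S<1$, Markov's inequality gives $th\leq a\leq ea\,e^{-S}$. In both cases $h^{1-ct^2}\leq ea/t$, which implies the tail bound.

For the second moment we may assume $a\leq e^{-4}$. Then $t\,\bP(X_A\geq t)$ is at most $a$ for $t\leq\sqrt a$, and at most $ea^{1+ct^2/4}$ for $t\geq\sqrt a$. Integrate over $t$.
\end{proof}

\begin{remark}\label{rmk:sharp}
By the Cauchy--Schwarz inequality, $\bE X_A^2\geq a^2/\bP(X_A>0)$. For concentric balls with $e^{-n}\leq a\leq1/2$, this is at least $ca/\sqrt{\log(1/a)}$ by \eqref{eq:H}.
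\end{remark}

\section{An Extremal Property of Spherical Bands}\label{sec:band}

For exact results we need the optimal form of the bound $\det\Sigma\geq\rho^{n+2}$. In the whispering gallery, the directions that miss $A$ form a band $\{v\in S^{n-1};\ |v_1|\leq z\}$. We show that bands are extremal.

\begin{prop}\label{prop:band}
Among measurable $w:S^{n-1}\to[0,1]$ with a given integral $\rho$, the determinant of $\Sigma=n\int w\,v\otimes v\,d\sigma$ is minimized by the indicator of a band.
\end{prop}

\begin{proof}
Assume $0<\rho<1$. A minimizer $w$ exists by weak compactness. Choose coordinates in which $\Sigma$ is diagonal, with entries $\theta_i=1/b_i>0$. The $b_i$ are not all equal, since a scalar matrix has the largest determinant for its trace. By the first order condition, $w$ minimizes $\int w\sum b_iv_i^2\,d\sigma$ in the same class. Hence for some $t$,
\[w=1_{\{Q<0\}},\qquad Q(v)=\sum c_iv_i^2,\qquad c_i=b_i-t,\]
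and $Q$ takes both signs. We must show that exactly one $c_i$ is positive and that the others are equal.

Let $G$ be a standard Gaussian vector in $\bR^n$. By homogeneity $\theta_i=\bE\,G_i^21_{\{Q(G)<0\}}$. Set
\[\kappa=-\sum c_i\theta_i=n(t\rho-1)=\bE\,|Q(G)|1_{\{Q(G)<0\}}>0 .\]
If $c_i=0$, then $\theta_i=\rho$ by independence, and $\theta_i=1/t$, which gives $\kappa=0$. So $Q$ is nondegenerate, and zero is a regular value of $Q$ on the sphere. Next,
\begin{equation}\label{eq:kappa}
\kappa>2c_i\theta_i\qquad\text{whenever }c_i>0 .
\end{equation}
Indeed, condition on the other coordinates of $G$. When the event $Q<0$ is possible, we have $Q=c_i(G_i^2-R^2)$ for some $R>0$. Then \eqref{eq:kappa} follows from $\int_0^R(R^2-3x^2)e^{-x^2/2}dx>0$, which holds because both factors are decreasing and the first has integral zero.

Let $\omega$ be the measure on $\{Q=0\}$ given by $\int u\,d\omega=2n\frac{d}{ds}\big|_{s=0}\int_{\{Q<s\}}u\,d\sigma$. Consider the positive semidefinite matrix
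\[K_{ij}=b_ib_j\int v_i^2v_j^2\,d\omega .\]
Applying the rotation field $v_i\partial_j-v_j\partial_i$ to $v_iv_j1_{\{Q<0\}}$ and integrating gives
\[\theta_i-\theta_j=(b_j-b_i)\int v_i^2v_j^2\,d\omega .\]
Thus $K_{ij}=1$ when $c_i\neq c_j$. So $N=K-\mathbf 1\mathbf 1^T$ is block diagonal, with one block for each value of $c_i$. Since $Q$ vanishes on the support of $\omega$, we have $\sum_jK_{ij}c_j\theta_j=0$. This gives the row sums
\begin{equation}\label{eq:rows}
\sum_jN_{ij}=\frac{\kappa}{c_i\theta_i}.
\end{equation}

Suppose that there are two blocks with negative $c_i$. Choose $x\neq0$, supported on these blocks and constant on each, with $\sum x_i=0$. Then $\dprod{Kx}{x}=\dprod{Nx}{x}<0$ by \eqref{eq:rows}, which is impossible. Hence all the negative $c_i$ are equal.

On a block with positive $c_i$, rotation invariance within the block gives $K_{ii}=3p$ and $K_{ij}=p$ for $i\neq j$, for some number $p$. The corresponding block of $N-2I$ is $(p-1)(\mathbf 1\mathbf 1^T+2I)$. Its row sums are positive by \eqref{eq:kappa} and \eqref{eq:rows}, so $p>1$. It follows that $\dprod{Kx}{x}>2|x|^2$ for every $x\neq0$ supported on $\{i;\ c_i>0\}$. By the Cauchy--Schwarz inequality, such an $x$ satisfies $|Kx|^2>2\dprod{Kx}{x}$.

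Suppose that at least two $c_i$ are positive. Then we can choose $x$ as above so that $u=\sum x_ib_iv_i^2$ has $\int u\,d\omega=0$. By the implicit function theorem there is $e(s)=O(s^2)$ for which $w_s=1_{\{Q<su+e(s)\}}$ has integral $\rho$. Its matrix is diagonal, with entries $\theta_i+\Delta_i$, and
\[b_i\Delta_i=\frac s2(Kx)_i+o(s),\qquad \sum_ib_i\Delta_i=n\int Q\,(w_s-w)\,d\sigma=\frac{s^2}{4}\dprod{Kx}{x}+o(s^2).\]
The logarithm of the determinant therefore changes by
\[\sum_i\log(1+b_i\Delta_i)=\frac{s^2}{8}\big(2\dprod{Kx}{x}-|Kx|^2\big)+o(s^2),\]
which is negative for small $s\neq0$. This contradicts minimality.
\end{proof}

\section{Exact Bounds and Sets of Half the Measure}\label{sec:large}

We now apply Corollary \ref{cor:jensen} to the profile of the ball itself. For $0\leq z\leq1$ let
\[r(z)=2\tau_n\int_0^z(1-s^2)^{(n-3)/2}ds,\qquad m(z)=2n\tau_n\int_0^zs^2(1-s^2)^{(n-3)/2}ds .\]
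Differentiation, and the standard series for the incomplete beta function, give
\begin{equation}\label{eq:rm}
r-m=2\tau_nz(1-z^2)^{(n-1)/2},\qquad m=\frac{nz^2F}{3}(r-m),\qquad F=\sum_{j\geq0}z^{2j}\prod_{i=1}^{j}\frac{n+2i}{2i+3}.
\end{equation}
The band $\{|v_1|\leq z\}$ has $\rho=r(z)$ and $\lambda_-=m(z)$, and its value of $\delta$ is $\delta_*(z)=\eps m^\eps(nr-m)$. The right side of \eqref{eq:roots} increases for $\lambda\leq\rho$. So Proposition \ref{prop:band} says that at every point of $M$,
\begin{equation}\label{eq:band}
\rho=r(z)\quad\Longrightarrow\quad\delta\geq\delta_*(z)\ \text{ and }\ \lambda_-\geq m(z).
\end{equation}

Define $W:[0,1]\to[0,1]$ by $W(m(z))=(1-z^2)^{n/2}$. At $m=m(z)$,
\begin{equation}\label{eq:W}
W'=-\frac{\sqrt{1-z^2}}{2\tau_nz},\qquad W''=\frac{(1-z^2)^{1-n/2}}{4n\tau_n^2z^4}=\frac{F|W'|}{3m},\qquad W+W'\,(r-m)=0 .
\end{equation}
The first formula and $W(0)=1$ show that $W$ is the inverse function of $1-H_n$. Put $k=m^{1-\eps}W''(m)$.

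\begin{prop}\label{prop:shape}
There is $z^*\in(0,1]$ such that $k$ strictly decreases for $z<z^*$ and strictly increases for $z>z^*$. As a function of $r$, the quantity $\delta_*$ is strictly convex in the first range and strictly concave in the second. If $n=2$ then $z^*=1$.
\end{prop}

\begin{proof}
By \eqref{eq:rm} and \eqref{eq:W}, $k$ is a constant multiple of $z^{-4}(z^3F)^{1-\eps}$. Since $F$ has positive coefficients, $\log k$ is a convex analytic function of $\log z$. It tends to infinity as $z\to0$, and it is decreasing when $\eps=1$. This proves the claims about $k$.

Differentiating the last identity in \eqref{eq:W} gives $W''(r-m)\,dm=-W'\,dr$. Hence
\[\frac{d\delta_*}{dr}=(1+\eps)\Big(m^\eps-\frac{\eps W'}{k}\Big),\qquad \frac{d}{dm}\frac{d\delta_*}{dr}=\eps(1+\eps)\frac{W'}{k^2}\,\frac{dk}{dm},\]
and it remains to recall that $W'<0$.
\end{proof}

Corollary \ref{cor:jensen} requires $k$ to be monotone, so we freeze $k$ after some point. Fix $z_0\in(0,1)$ and let $m_0=m(z_0)$. Let $Z=W$ on $[0,m_0]$ and
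\[Z(\lambda)=\alpha_0+\alpha_1\lambda+\alpha_2\lambda^{1+\eps}\qquad\text{on }[m_0,1],\]
where the coefficients make $Z$ twice continuously differentiable at $m_0$. Note that $\alpha_2>0$. We call $z_0$ \emph{good} if $Z(1)\geq0$.

\begin{prop}\label{prop:good}
If $z_0$ is good, then $\mu(A)\leq Z(h)$ whenever $0\leq h\leq\bP(X_A=0)$. In particular, $\bP(X_A>0)\geq H_n(a)$ for all sets of measure $a\geq(1-z_0^2)^{n/2}$. If $n=2$, every $z_0$ is good.
\end{prop}

\begin{proof}
By \eqref{eq:roots}, the function $\alpha_0+\alpha_1\lambda+\alpha_2\lambda^{1+\eps}$ has the integrand $U=\alpha_0+\alpha_1\rho+\alpha_2\delta$ in Corollary \ref{cor:jensen}. Its value on bands is $\Lambda(z)=\alpha_0+\alpha_1r(z)+\alpha_2\delta_*(z)$. The integrand of $W$ vanishes on all bands by \eqref{eq:W}, and the two functions agree to second order at $m_0$. Hence $\Lambda(z_0)=\Lambda'(z_0)=0$. Also $\Lambda(1)=Z(1)$.

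By Proposition \ref{prop:shape}, $\Lambda$ is convex and then concave as a function of $r$. If $n=2$ it is convex throughout, so $z_0$ is good. In general, $\Lambda(1)\geq0$ forces $z_0<z^*$ and $\Lambda\geq0$ on $[0,1]$. In particular $\lambda^{1-\eps}Z''$ is nonincreasing.

Apply Corollary \ref{cor:jensen} to the multiple $w$ of $1_{\{X_A=0\}}$ with mean $h$. By \eqref{eq:dual}, $\rho=0$ almost everywhere on $A$, so $U=Z(0)=1$ there. It suffices to show that $U\geq0$ at a point where $\rho=r(z)>0$. If $\lambda_-\geq m_0$, then $U\geq\Lambda(z)\geq0$ by \eqref{eq:band}. Otherwise $\lambda_-=m(z')$ with $z\leq z'<z_0$. Since $W'<0$ and $\rho\leq r(z')$, the last identity in \eqref{eq:W} gives $U\geq0$. Thus $\mu(A)\leq Z(h)$.

Finally, let $a\geq W(m_0)$ and $h_0=1-H_n(a)\leq m_0$. Then $Z(h)<Z(h_0)=a$ for $h$ slightly larger than $h_0$, so $\bP(X_A=0)\leq h_0$.
\end{proof}

It remains to find good points. From now on $r,m,F,W'$ are evaluated at $z_0$. For $q\geq m$ we have $Z''(q)\geq mW''/q$. Taylor's formula and \eqref{eq:W} therefore give
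\begin{equation}\label{eq:test}
\frac{Z(1)}{|W'|}\geq r-1+\frac F3\Big(\log\frac1m-1+m\Big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The case $n=2$ follows from Proposition \ref{prop:good}. In general take $nz_0^2=3/5$, so that $(1-z_0^2)^{n/2}\leq e^{-0.3}<3/4$. We have $F\geq1+nz_0^2/5=1.12$, so $y=3/F\leq2.68$. By \eqref{eq:rm}, $r=m(1+5y/3)$. Put $P=1+y+5y^2/3$. The right side of \eqref{eq:test} equals
\[\frac1y\Big(\log\frac1m-1+Pm\Big)-1\geq\frac{\log P}{y}-1 .\]
The function $(e^y-1-y)/y^2$ is increasing, and is less than $1.52$ at $y=2.68$. Hence $P\geq e^y$, and $z_0$ is good.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:main}(iii) and \ref{thm:half}]
Multiply $M$ and $A$ by a flat torus, or by a cube if $M$ is a convex body. The first component of a random geodesic in the product is a random geodesic in $M$, traversed at a constant speed. So the distribution of $X_A$ does not change, and we may let $n\to\infty$.

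Take $nz_0^2=6/5$. Then $r\to\bP(\chi_1^2\leq1.2)$, $m\to\bP(\chi_3^2\leq1.2)$ and $W\to e^{-0.6}$. To five decimal places, the limits given by \eqref{eq:rm} and \eqref{eq:W} are
\[r=0.72668,\quad m=0.24700,\quad F/3=0.42910,\quad W=0.54881,\quad W'=-1.14411 .\]
The limit of the right side of \eqref{eq:test} exceeds $0.003$, so $z_0$ is good for large $n$. Since $e^{-0.6}<0.55$, Proposition \ref{prop:good} gives Theorem \ref{thm:main}(iii).

At $h=0.292$, the value $Z(h)$ tends to
\[W+W'\Big[h-m-\frac F3\Big(h\log\frac hm-h+m\Big)\Big]<0.4995 .\]
By Proposition \ref{prop:good}, a set with $\bP(X_A=0)\geq0.292$ has measure less than $1/2$. Applying this to $A$ and to its complement gives the two bounds in Theorem \ref{thm:half}. Its last assertion follows from $1-H_\infty(1/2)>0.291$.
\end{proof}

\begin{remark}
The bounds do not improve if we allow only closed manifolds. Flatten an ellipsoid of revolution in $\bR^{n+1}$ to a doubly covered unit ball, and let $A$ consist of the points within distance $a^{1/n}$ of its axis. Then $\mu(A)\to a$, and by Clairaut's relation $\bP(X_A>0)\to H_n(a)$.
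\end{remark}

\section{Positive Ricci Curvature}\label{sec:ricci}

In this section we prove Theorem \ref{thm:ricci}. Positive Ricci curvature allows some directions to keep shrinking while the volume grows, and the shrinking directions turn geodesics back. The warping functions below are those of Wei \cite{wei}, who developed an example of Nabonnand. Compact examples of a similar type appear in \cite{DHPW}.

\begin{proof}[Proof of Theorem \ref{thm:ricci}]
Let $R\geq2$ and $\eta>0$. For $t\in[0,\pi R]$ put
\[s=R\sin(t/R),\qquad f=s(1+s^2)^{-1/4},\qquad u=(1+s^2)^{-1/2}.\]
About each endpoint, $f$ is odd with $|f'|=1$, and $u$ is even and positive. Hence
\[dt^2+f^2g_{S^{16}}+\eta^2u^2g_{S^2}\]
is a smooth metric on $S^{17}\times S^2$. The eigenvalues of its Ricci tensor are
\[-16\frac{f''}{f}-2\frac{u''}{u},\qquad -\frac{f''}{f}+15\frac{1-f'^2}{f^2}-2\frac{f'u'}{fu},\qquad -\frac{u''}{u}+\frac{\eta^{-2}-u'^2}{u^2}-16\frac{f'u'}{fu}.\]
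Direct differentiation gives $|f'|\leq1$, $f'u'\leq0$ and
\[-\frac{f''}{f}=\frac{s'^2(6+s^2)}{4(1+s^2)^2}+\frac{1+s^2/2}{R^2(1+s^2)},\qquad \frac{u''}{u}=\frac{s'^2(2s^2-1)}{(1+s^2)^2}+\frac{s^2}{R^2(1+s^2)} .\]
The first eigenvalue is therefore
\[\frac{26s'^2}{(1+s^2)^2}+\frac{16+6s^2}{R^2(1+s^2)}\geq\frac{6}{R^2}.\]
The second is at least $1/(2R^2)$. The third is at least one if $\eta=\eta(R)$ is small enough.

The variable $t$ has density $f^{16}u^2/V_R$ under the normalized volume. Here $V_R\to\infty$ as $R\to\infty$, because $f^{16}u^2$ grows like $s^6$. The set $A=\{s\leq1\}$ has measure $a$ with $c/V_R\leq a\leq C/V_R$.

Let $v_1$ be the component of the velocity tangent to $S^{16}$. By Clairaut's relation, $f|v_1|$ is constant along a geodesic. Since $f\leq1$ on $A$, a geodesic that meets $A$ must start with $|v_1|\leq1/f$. The projection of a uniform point of $S^{18}$ to $\bR^{16}$ has a bounded density. So this event has probability at most $Cf^{-16}$, given the starting point. Consequently
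\[\bP(\gamma\text{ meets }A)\leq\frac{C}{V_R}\int_0^{\pi R}\frac{dt}{1+s^2}\leq\frac{C'}{V_R}\leq C''a,\]
where we used $s\geq\frac2\pi\min\{t,\pi R-t\}$. The bound on $\bE X_A^2$ follows from the Cauchy--Schwarz inequality, as in Remark \ref{rmk:sharp}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AY} J. Az\'ema and M. Yor, Une solution simple au probl\`eme de Skorokhod, \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Math. 721, Springer, 1979.
\bibitem{CM} L. Caffarelli and R. McCann, Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems, \emph{Ann. of Math.} 171 (2010).
\bibitem{CMS} D. Cordero-Erausquin, R. McCann and M. Schmuckenschl\"ager, A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb, \emph{Invent. Math.} 146 (2001).
\bibitem{DHPW} X. Dai, S. Honda, J. Pan and G. Wei, Singular Weyl's law with Ricci curvature bounded below, \emph{Trans. Amer. Math. Soc. Ser. B} 10 (2023).
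\bibitem{DS} A. De and R. Servedio, Kruskal--Katona for convex sets, with applications, arXiv:1911.00178.
\bibitem{EL} A. Eberle and F. L\"orler, Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary, arXiv:2412.16710.
\bibitem{grupel} U. Grupel, Sampling by intersections with random geodesics, arXiv:1809.08961.
\bibitem{IGPBF} A. Ibiapina, C. Gomes, A. Pio, S. Belo and E. Ferreira, An orthogonality inequality in $\mathbb{RP}^{n-1}$ and the double-cap conjecture, arXiv:2610.27523.
\bibitem{KPP} R. Karasev, A. Petrunin and A. Plakhov, An isoperimetric inequality for mean shadow, arXiv:2606.10608.
\bibitem{LL} B. Li and J. Lu, Space-time log-Sobolev inequality and hypocoercive hypercontractivity for underdamped Langevin dynamics, arXiv:2605.25083.
\bibitem{mccann} R. McCann, A convexity principle for interacting gases, \emph{Adv. Math.} 128 (1997).
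\bibitem{serre} D. Serre, Divergence-free positive symmetric tensors and fluid dynamics, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35 (2018).
\bibitem{sverak} V. \v{S}ver\'ak, New examples of quasiconvex functions, \emph{Arch. Rational Mech. Anal.} 119 (1992).
\bibitem{wei} G. Wei, Examples of complete manifolds of positive Ricci curvature with nilpotent isometry groups, \emph{Bull. Amer. Math. Soc.} 19 (1988).
\end{thebibliography}

\end{document}
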